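\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Gradient Sparsification for Computation-Optimal Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
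In federated learning (FL) with differential privacy (DP), a client can save work by evaluating only a random part of each per-sample gradient. However, its noise must then cover large entries that it has not seen, and it has been unclear how much can be saved. In this paper, we determine, up to logarithmic factors, how many gradient entries private FL must compute for convex Lipschitz losses in $d$ dimensions. Let client $i$ hold $n_i$ records, require $(\epsilon_i,\delta)$-DP against the server with a polynomially small $\delta$, and evaluate $W_i$ partial derivatives. We prove that excess risk $\alpha$ is attainable if and only if
\[
\sum_i\min\Big\{n_id,\ n_i^2\epsilon_i^2,\ \frac{W_i}{1+\min\{d,\alpha^{-2}\}/(n_i\epsilon_i)}\Big\}\ \gtrsim\ \frac{d}{\alpha^2}.
\]
We first design a multilevel sparsifier that is private and nearly unbiased, without smoothness, rotations or entrywise bounds on the gradients. Then, we derive its convergence and a closed-form client schedule. Next, we prove a matching converse for all interactive protocols. For identical clients, privacy multiplies the non-private work by at least $1+d/(n\epsilon)$ when whole gradients are computed. With optimal sparsification the factor is $1+\min\{d,\alpha^{-2}\}/(n\epsilon)$, which stays bounded as the model grows. Without privacy, sparsification saves nothing in the same model.
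\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains one model on records that remain with their owners~\cite{McMahan}. When the server is not trusted, each client protects its messages with differential privacy (DP)~\cite{DMNS}, usually by clipping per-sample gradients and adding noise~\cite{Abadi}. For convex Lipschitz losses, the statistical cost of this protection is known. With $U$ clients, $n$ records per client and $d$ parameters, the optimal excess risk is $1/\sqrt{Un}+\sqrt d/(n\epsilon\sqrt U)$ up to logarithmic factors~\cite{BFTT,LR,Gao}.

Gradient sparsification has often been proposed as a way to make private training of large models cheaper or more accurate~\cite{Hu,Farokhi,Wei,ZhangXie}. The work in~\cite{Hu} lowers the sensitivity by keeping a random fraction $s$ of the coordinates, under a bound on every entry of the gradient. The DP-SparFL algorithm of Wei \emph{et al.}~\cite{Wei} is our starting point. It draws a mask before training, does not compute the entries outside the mask, and reduces the clipping threshold and the noise by the factor $\sqrt s$. It then chooses rates and schedules by minimizing an upper bound on the training error. No choice of rate can beat the minimax risk above. It is therefore natural to ask which resource sparsification saves under DP, and what the best rate is.

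For communication, the works in~\cite{CKO,CSOK} showed that private means can be estimated from very short messages at no loss in accuracy. Their Euclidean schemes first spread each vector evenly over the coordinates, which requires computing the whole vector. The work in~\cite{ACMT} treated local DP, short messages and access to one gradient coordinate as three separate constraints. It showed that each of them alone raises the number of queries for excess risk $\alpha$ from $1/\alpha^2$ to about $d/\alpha^2$.

For computation, a series of algorithms reduced the number of whole gradients used by a single private learner~\cite{FKT,AFKT,KLL,Resque}. The work in~\cite{MN} proved that privacy carries a dimension-dependent penalty in this count. Every private optimizer needs $\widetilde\Omega(\sqrt d/\alpha)$ gradients. For $d\gtrsim\alpha^{-2}$, methods that privatize each minibatch need $\widetilde\Omega(\min\{\sqrt d/\alpha^2,d\})$ gradients on nonsmooth losses. The work in~\cite{GLL} is the closest positive result. It attains the optimal risk on one trusted machine from $\widetilde O(\min\{nd,n^2\epsilon^2\})$ function values, with a nearly matching lower bound. Function values give derivatives along dense random directions, in which no gradient is unusually large. A mask gives only coordinates, and one coordinate may carry all of a gradient. Private coordinate descent~\cite{Mangold} handles this by assuming a Lipschitz constant for each coordinate. To our knowledge, the number of gradient entries that private learning requires has not been determined, either for one machine or for FL.

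In this paper, we determine this number. Our contributions are the following.
\begin{itemize}
\item[$\bullet$] We construct a private gradient estimator that uses only masked gradients, has polylogarithmic second moment, and has arbitrarily small bias. Its only assumption is a bound on the Euclidean norm of the gradients.
\item[$\bullet$] We assign each client a capacity, given in~\eqref{eq:cap}, and prove that excess risk $\alpha$ is attainable exactly when the capacities add up to $d/\alpha^2$, up to logarithmic factors. Clients may differ in data size, privacy level and computing budget. The converse allows arbitrary interaction and secret, adaptive masks.
\item[$\bullet$] We deduce an unconditional advantage of sparsification under DP. When $d$ exceeds $n\epsilon+\alpha^{-2}$, our protocol computes fewer entries than every private protocol that uses whole gradients, by a factor $\widetilde\Omega(d/(n\epsilon+\alpha^{-2}))$. We also find its limit. Clients with $n\epsilon$ below $\min\{d,\alpha^{-2}\}$ pay an overhead that no sparsifier removes.
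\end{itemize}

Several of our tools are borrowed. We use soft thresholding~\cite{DJ}, sign sketches with medians~\cite{CCF} and random telescoping sums~\cite{RG}. Ghazi \emph{et al.}~\cite{Ghazi} already used such sums to debias private means of gradients that are assumed to be sparse and are fully observed. Our optimization loops are localization~\cite{FKT,AFKT,KLL} and SPIDER~\cite{Fang}. The converse builds on fingerprinting~\cite{DSSUV} and on Fisher information bounds for distributed protocols~\cite{BHO,CCV}. The new steps are the matching of mask size and batch size to the magnitude of an entry, and an information bound that depends jointly on privacy and on the probability that an entry is read.

Section~\ref{sec:pre} gives background, and Section~\ref{sec:model} states the model. Section~\ref{sec:alg} presents the estimator. Section~\ref{sec:sched} contains the convergence bounds, the schedule and the converse. Section~\ref{sec:comp} compares policies, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

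\section{Preliminaries}\label{sec:pre}
This section fixes the learning task, the privacy notion and the basic sparsifier. The norm $\|\cdot\|$ is Euclidean, and $(x)_+=\max\{x,0\}$. We write $\cP(x)=\{1,2,4,\ldots\}\cap[1,x]$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln(d/(\alpha\delta))$.

\subsection{Federated Learning}
Client $i\in\{1,\ldots,U\}$ holds a dataset $\mathcal D_i=(z_{i,1},\ldots,z_{i,n_i})$. For weights $p_i\ge0$ with $\sum_ip_i=1$, the empirical loss is
\[
\widehat F(\bw)=\sum_i\frac{p_i}{n_i}\sum_{r=1}^{n_i}f(\bw;z_{i,r}).
\]
When all records are independent draws from one distribution (the IID setting), the population loss is $F(\bw)=\E_zf(\bw;z)$. The excess risk of an output $\widehat\bw\in\cW$ is $\E F(\widehat\bw)-\min_{\cW}F$. Throughout, the target accuracy satisfies $0<\alpha\le1/8$.

\begin{assumption}\label{as:cvx}
The set $\cW$ is a closed convex subset of the unit ball of $\mathbb R^d$. For every possible record $z$, the loss $f(\cdot;z)$ is convex on $\cW$ and has a designated subgradient with $\|\nabla f(\bw;z)\|\le1$.
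\end{assumption}
Other radii and Lipschitz constants are covered by rescaling $\alpha$.

\subsection{Differential Privacy}
Two laws $P,Q$ are \emph{$(\epsilon,\delta)$-close} if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$.
\begin{definition}
A protocol is \emph{private} if, for every $i$ and every two inputs that differ in one record of client $i$, the two laws of everything the server sees are $(\epsilon_i,\delta)$-close.
\end{definition}
We assume $1/n_i\le\epsilon_i\le1$ and $0<\delta<1$. We use three published facts.
\begin{enumerate}
\item[F1)] Adding Laplace noise of scale $\sigma$ to a statistic of sensitivity $D$ is $(D/\sigma,0)$-DP~\cite{DMNS}.
\item[F2)] An $(\epsilon,0)$-DP mechanism applied to a secret, uniformly random set of $b$ out of $n$ records is $(\ln(1+\frac bn(e^\epsilon-1)),0)$-DP~\cite{BBG}.
\item[F3)] If $P,Q$ are $(\epsilon,0)$-close, then $\E_P(dP/dQ)^u\le e^{u(u+1)\epsilon^2/2}$ for all $u>0$~\cite{BS}.
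\end{enumerate}

\subsection{Gradient Sparsification}\label{sec:spars}
A mask of rate $s$ retains each coordinate independently with probability $s$. A masked unit vector has expected squared norm $s$, which motivates the clipping threshold $\sqrt s$ in~\cite{Wei}. For concentrated gradients, this threshold can reverse the direction of training.

For example, let $f(\bw;z)=zw_1$, where $z=-1$ with probability $1/3$ and $z=1/4$ otherwise. The mean derivative is $-1/6$. If $s\le1/16$, then both values are clipped to magnitude $\sqrt s$ whenever the first coordinate is retained. Their mean becomes $+\sqrt s/3$, however many records there are. An optimal sparsifier must therefore treat large entries differently from small ones.

\section{System Model}\label{sec:model}
\subsection{Communication Model}
The parties share public randomness, and each client also has private randomness and private memory. The public randomness and the earlier messages determine which client sends the next finite bit string, and when the protocol stops. The protocol stops almost surely. The transcript $\Pi$ consists of the public randomness and all messages, and $\widehat\bw$ is a function of $\Pi$. The server follows the protocol and sees $\Pi$. There is no limit on the number of rounds.

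\subsection{Computation Model}
Client $i$ accesses its data through \emph{reads}. A read specifies $(\bw,r,j)$ and returns the $j$-th entry of $\nabla f(\bw;z_{i,r})$. Thus a whole gradient costs $d$ reads, and a masked gradient costs one read per retained coordinate. Reads may be chosen adaptively, and the server does not see them. The budget $W_i$ bounds the expected number of reads of client $i$ over the whole of training. We say that a record is \emph{touched} if it is read at least once.

\subsection{Client Capacity}
Let $\kappa=\min\{d,\alpha^{-2}\}$. We define
\begin{equation}\label{eq:cap}
\widehat I_i=\min\Big\{n_i^2\epsilon_i^2,\ \frac{W_i}{1+\kappa/(n_i\epsilon_i)}\Big\},\qquad I_i=\min\{n_id,\ \widehat I_i\},
\end{equation}
and call $I_i$ the \emph{capacity} of client $i$. The term $n_id$ is the limit set by its data, and $n_i^2\epsilon_i^2$ is the limit set by its privacy level. The remaining term couples privacy with computation.

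\section{Multilevel Gradient Sparsification for Differentially Private FL}\label{sec:alg}
We first split gradients by the magnitude of their entries and state two lemmas. Then, we describe the estimator.

\subsection{Magnitude Levels and Bias Removal}
A \emph{query} assigns to record $r$ of client $i$ a vector $\bg_{i,r}$ with $\|\bg_{i,r}\|\le1$. This vector is a publicly specified function of $(i,r,z_{i,r})$, and each of its entries can be computed from at most two reads. The aim is to estimate
\[
\bg=\sum_i\frac{p_i}{n_i}\sum_r\bg_{i,r}.
\]
The \emph{levels} are the numbers $k\in\cP(d)$. An entry $g$ has level $1$ if $g^2\le2/d$, and level $k\ge2$ if $k/d<g^2\le2k/d$. Let $M_k=\sqrt{2k/d}$. Let $\by^k_{i,r}$ consist of the level-$k$ entries of $\bg_{i,r}$ divided by $M_k$, with zeros elsewhere. Then
\begin{equation}\label{eq:levels}
\bg_{i,r}=\sum_kM_k\by^k_{i,r},\qquad\by_{i,r}^k\in[-1,1]^d,\qquad|\mathrm{supp}\,\by^k_{i,r}|\le d/k.
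\end{equation}

Hiding an entry of level $k$ takes about $k$ times more noise variance than hiding a typical entry. A large batch would dilute this noise, but it is expensive. We therefore use small batches most of the time, suppress their noise by thresholding, and correct the bias with an occasional large batch. Let $S_t(x)=\mathrm{sign}(x)(|x|-t)_+$.

\begin{lemma}\label{lem:soft}
For all real $\mu,e$ and $t\ge0$, we have $|S_t(\mu+e)-\mu|\le\min\{|\mu|,2t\}+(|e|-t)_+$.
\end{lemma}

For a power of two $B$, a \emph{depth with range $B$} is a random $J\in\cP(B)$ with $\Pr[J\ge b]=1/b$ for all $b\in\cP(B)$. Given random vectors $(E_b)_{b\in\cP(B)}$ independent of $J$, put
\[
\mathrm{Tel}_J(E)=E_1+\sum_{b\in\cP(J),\,b\ge2}b\,(E_b-E_{b/2}).
\]
This sum requires $E_b$ only with probability $1/b$.

\begin{lemma}\label{lem:tel}
Suppose that $\E\|E_b-\mu\|^2\le v/b$ for all $b\in\cP(B)$. Then $\E\,\mathrm{Tel}_J(E)=\E E_B$ and $\E\|\mathrm{Tel}_J(E)-\mu\|^2\le9(1+\log_2B)^2v$.
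\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:tools}.
\end{proof}

\subsection{The Multilevel Sparsifier}
Fix a power of two $K$, which controls the bias, and an odd integer
\begin{equation}\label{eq:lambda}
\lambda\ge\max\{13,\ 1+\log_2d,\ 1+\log_2K,\ \ln(1/\delta)\}.
\end{equation}
Set $\sigma=10\lambda^2$, $A=110\lambda^2\sigma^2$, $V=5000\lambda^4A$ and $\bar k=\min\{k,K\}$. A \emph{probe at level $k$} has the following steps, and each probe uses fresh randomness.
\begin{itemize}
\item[$1)$] \textbf{Selecting the client and the mask.} Draw client $i$ with probability $p_i$. Put
\begin{equation}\label{eq:rate}
B=\max\cP(\min\{n_i\epsilon_i,\bar k\}),\qquad s=\frac{\bar k}{Bd}.
\end{equation}
Draw $\bxi\in\{0,\pm1\}^d$ with independent entries and $\Pr[\xi_j=1]=\Pr[\xi_j=-1]=s/2$. Independently, draw a depth $J$ with range $B$. All these draws are public.
\item[$2)$] \textbf{Forming the masked sums.} Let $x_r$ be $\langle\bxi,\by^k_{i,r}\rangle$ clipped to $[-\lambda,\lambda]$. The client evaluates $x_r$ only for records sampled in the next step, and reads only the coordinates in $\mathrm{supp}\,\bxi$.
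\item[$3)$] \textbf{Perturbing and thresholding.} For each $b\in\cP(J)$, the client draws a fresh secret uniform set $\mathcal B_b$ of $b$ records and a Laplace variable $\zeta_b$ of scale $\sigma$. It computes
\[
X_b=\frac1b\Big(\sum_{r\in\mathcal B_b}x_r+\zeta_b\Big),\qquad
E_b=\begin{cases}S_{\lambda\sigma/b}(X_b),&b<B,\\X_b,&b=B.\end{cases}
\]
\item[$4)$] \textbf{Uploading one number.} The client rounds $\mathrm{Tel}_J(E)$ without bias to one of the two adjacent multiples of $1/B$, and uploads the result $Y$. The server forms $\boldsymbol Z=Y\bxi/s$.
\end{itemize}

Let $q_{i,j}$ be the fraction of the records of client $i$ for which $\by^k_{i,r}$ has a nonzero $j$-th entry, and let $q_j=\sum_ip_iq_{i,j}$. By~\eqref{eq:levels}, $\sum_jq_j\le d/k$.

\begin{lemma}\label{lem:probe}
The mean $\boldsymbol\mu^k=\E\boldsymbol Z$ of a probe at level $k$ satisfies $|\mu_j^k|\le q_j$ and $\|\sum_kM_k\boldsymbol\mu^k-\bg\|\le1/K$. Moreover, $\E Z_j^2\le Ad\,(q_j+1/\bar k)$.
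\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:acc}.
\end{proof}

For levels above $K$, the term $1/\bar k$ is still too large, so the server applies the same idea a second time. A \emph{call} draws a public depth $J'$ with range $K$ and does the following for each $R\in\cP(J')$.
\begin{itemize}
\item[$5)$] \textbf{Aggregating.} For each level $k$, run $\lambda$ groups of $Rd$ probes and average $\boldsymbol Z$ within each group. Take the coordinatewise median of the $\lambda$ averages. Apply $S_t$ with $t=4\sqrt{A/(\bar kR)}$ to each coordinate, and call the result $\boldsymbol H_{k,R}$. Put $\boldsymbol G_R=\sum_kM_k\boldsymbol H_{k,R}$.
\end{itemize}
The call returns $\widehat\bg=\mathrm{Tel}_{J'}(\boldsymbol G)$. All its probes can run in one communication round.

\begin{theorem}\label{thm:est}
The multilevel sparsifier has the following properties.
\begin{enumerate}
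\item For every input and query, $\|\E\widehat\bg-\bg\|^2\le V/K$ and $\E\|\widehat\bg\|^2\le V$.
\item In expectation, one call costs client $i$ at most $4\lambda^4p_id\,\big(1+\frac{\min\{d,K\}}{n_i\epsilon_i}\big)$ reads and $O(\lambda^4p_id)$ uploaded bits.
\item Any $T\ge K$ calls with adaptively chosen queries form a private protocol, provided that $n_i^2\epsilon_i^2\ge16\lambda^2p_idT$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1 and 2 are proved in Appendix~\ref{app:acc}, and part 3 in Appendix~\ref{app:priv}.
\end{proof}

The privacy bound rests on a cancellation. The batches of one probe have expected squared sampling rate of order $B/n_i^2$. By~\eqref{eq:rate}, the mask meets the level-$k$ entries of a given record with probability at most $1/B$. The product does not depend on the level. Batches cannot safely exceed $n_i\epsilon_i$, so a small client compensates with a wider mask. This is the source of the overhead in part 2.

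\section{Computation-Optimal Scheduling Policy}\label{sec:sched}
We now turn the estimator into a training protocol, choose the schedule, and show that no protocol does substantially better. Let $\Lambda=C\ln^{29}(d/(\alpha\delta))$ for a sufficiently large absolute constant $C$. We have not tried to reduce this factor.

\subsection{Convergence Analysis}
Besides convex losses, we treat smooth non-convex ones, as in~\cite{Wei}.
\begin{assumption}\label{as:ncvx}
For every possible record $z$, the gradient $\nabla f(\cdot;z)$ is $1$-Lipschitz on $\mathbb R^d$ and has norm at most $1$. A point $\bw_0$ and a number $\Delta>0$ with $\widehat F(\bw_0)-\inf\widehat F\le\Delta$ are public.
\end{assumption}

\begin{theorem}\label{thm:conv}
Fix weights $p_i$. In each case below, there is a private protocol that respects the budgets $W_i$ and has the stated guarantee.
\begin{enumerate}
\item Under Assumption~\ref{as:cvx}, if $\widehat I_i\ge\Lambda p_id/\alpha^2$ for all $i$, then $\E\widehat F(\widehat\bw)-\min_{\cW}\widehat F\le\alpha$ for arbitrary datasets.
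\item Under Assumption~\ref{as:cvx}, if $I_i\ge\Lambda p_id/\alpha^2$ for all $i$, then the excess risk in the IID setting is at most $\alpha$.
\item Under Assumption~\ref{as:ncvx}, if $\widehat I_i\ge\Lambda p_id(1+\Delta/\alpha)/\alpha^2$ for all $i$, then $\E\|\nabla\widehat F(\widehat\bw)\|\le\alpha$ for arbitrary datasets.
\end{enumerate}
The expected number of bits uploaded by client $i$ is at most the right-hand side of its condition. The first two protocols use $\widetilde O(\alpha^{-2})$ rounds.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:conv}.
\end{proof}

We note three consequences.
\begin{itemize}
\item[$\bullet$] Clipping is included in the analysis. Unlike the bound in~\cite{Wei}, parts 1 and 3 have no error floor from sparsification or from differences between the clients' data.
\item[$\bullet$] Client $i$ uploads at most $n_i^2\epsilon_i^2$ bits in expectation during all of training, whatever the model size.
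\item[$\bullet$] For identical clients and constant $\Delta$, part 3 reaches the gradient norm $\widetilde O((\sqrt d/(n\epsilon\sqrt U))^{2/3})$ from masked gradients. This rate was obtained with whole gradients in~\cite{Arora,LGR}.
\end{itemize}

\subsection{Optimal Sparsification Rate and Resource Allocation}
In the IID setting the weights are ours to choose, and Theorem~\ref{thm:conv} gives a closed-form schedule.

\begin{theorem}\label{thm:ach}
Let Assumption~\ref{as:cvx} hold in the IID setting. If $\sum_iI_i\ge\Lambda d/\alpha^2$, then a private protocol attains excess risk $\alpha$ within the budgets $W_i$. It uses the sparsification rates~\eqref{eq:rate} and the selection probabilities $p_i=I_i/\sum_{i'}I_{i'}$.
\end{theorem}
\begin{proof}
With these weights, $I_i\ge\Lambda p_id/\alpha^2$ for every $i$. Apply part 2 of Theorem~\ref{thm:conv}.
\end{proof}

This protocol has $K=\widetilde O(\alpha^{-2})$. A mask of client $i$ therefore retains $\widetilde O(1+\kappa/(n_i\epsilon_i))$ coordinates on average. For large models, it is the number of retained coordinates that stays nearly fixed, so the rate falls like $1/d$. If the uplink of client $i$ carries only $L_i$ bits in expectation, the same proof applies with $\min\{I_i,L_i\}$ in place of $I_i$.

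\subsection{Feasibility Analysis}
The condition of Theorem~\ref{thm:ach} is necessary up to the value of $\Lambda$, even for linear losses and unlimited communication.

\begin{theorem}\label{thm:lb}
Let $\cW$ be the unit ball, let $f(\bw;\boldsymbol z)=-\langle\bw,\boldsymbol z\rangle$ with $\|\boldsymbol z\|\le1$, and let $\delta\le1/(32\sum_in_i^2)$. There is a prior over data distributions with the following property. Suppose that a private protocol has excess risk at most $\alpha$ on average over the prior. Suppose also that, on average, client $i$ makes at most $W_i$ reads and touches at most $N_i$ records. Then
\begin{equation}\label{eq:lb}
\sum_i\min\{I_i,\ n_i\epsilon_iN_i\}\ge2^{-19}\,\frac d{\alpha^2}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lb}.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:lb} together give the characterization stated in the abstract. One family of instances yields every term of the capacity, which is why the minimum appears inside the sum.

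\section{Comparison of Policies}\label{sec:comp}
The comparisons in this section are analytical. We take identical clients, with $n_i=n$ and $\epsilon_i=\epsilon$.

\subsection{Impact of the Sparsification Rate}
\begin{corollary}\label{cor:main}
Suppose that $U\min\{nd,n^2\epsilon^2\}\ge\Lambda d/\alpha^2$ and $\delta\le1/(32Un^2)$. In the worst case under Assumption~\ref{as:cvx}, the least expected total number of reads with which a private protocol attains excess risk $\alpha$ is
\[
\widetilde\Theta\Big(\frac d{\alpha^2}\Big(1+\frac{\min\{d,\alpha^{-2}\}}{n\epsilon}\Big)\Big).
\]
A private protocol that makes at least $sd$ reads of each record it touches needs $\Omega\big(\frac d{\alpha^2}(1+\frac{\kappa+sd}{n\epsilon})\big)$ reads.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:ach} with $W_i=\Lambda d(1+\kappa/(n\epsilon))/(U\alpha^2)$. For the lower bounds, apply~\eqref{eq:lb} to the actual averages $W_i$ and $N_i$. Use $I_i\le W_i/(1+\kappa/(n\epsilon))$ and, for the last claim, also $N_i\le W_i/(sd)$.
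\end{proof}

Table~\ref{tab} collects the results. Its first row follows from ordinary stochastic gradient descent and from~\eqref{eq:need} and~\eqref{eq:b1}, whose proofs do not use privacy. The computational advantage of sparsification is therefore due to privacy. The table also shows that a rate bounded away from zero cannot be optimal as $d$ grows with $n$, $\epsilon$ and $\alpha$ fixed.

\begin{table}[ht]
\centering
\caption{Total number of gradient entries needed for excess risk $\alpha$}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l}
\hline
No privacy, with or without masks & $\Theta(d/\alpha^2)$\\
Private, whole gradients & $\Omega\big(\frac d{\alpha^2}(1+\frac d{n\epsilon})\big)$\\
Private, masks of size $sd$ & $\Omega\big(\frac d{\alpha^2}(1+\frac{\kappa+sd}{n\epsilon})\big)$\\
Private, optimal masks & $\widetilde\Theta\big(\frac d{\alpha^2}(1+\frac\kappa{n\epsilon})\big)$\\
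\hline
\end{tabular}
\end{table}

\subsection{Impact of the Dataset Size and Privacy Level}
When $n\epsilon\ge\kappa$, privacy costs only logarithmic factors in computation. This includes a single machine.

\begin{corollary}
Let $U=1$ and let Assumption~\ref{as:cvx} hold. Excess risk $\widetilde O(1/\sqrt n+\sqrt d/(n\epsilon))$ is privately attainable with at most $\min\{nd,n^2\epsilon^2\}$ reads in expectation.
\end{corollary}
\begin{proof}
Let $\alpha_*=1/\sqrt n+\sqrt d/(n\epsilon)$ and $W=\min\{nd,n^2\epsilon^2\}\ge d/\alpha_*^2$. Put $\alpha=\sqrt{2\Lambda}\,\alpha_*$, with $\Lambda$ evaluated at $\alpha_*$. The claim is trivial if $\alpha_*$ or $\alpha$ exceeds $1/8$. Otherwise $\kappa\le\sqrt d/\alpha\le n\epsilon$, so $I_1\ge W/2\ge\Lambda d/\alpha^2$, and Theorem~\ref{thm:ach} applies.
\end{proof}
The number of entries in one pass over the data thus suffices for nonsmooth losses in every dimension. This matches the query count of~\cite{GLL} using only gradient entries, with all iterates private, at a logarithmic loss in risk.

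At the other extreme, $n=\epsilon=1$ is local DP. There Corollary~\ref{cor:main} gives $\widetilde\Theta(\min\{d^2/\alpha^2,d/\alpha^4\})$ reads. Privacy and short messages can be imposed together at the cost of the stricter of the two~\cite{CKO}. Our result shows that this fails for privacy and limited computation.

\subsection{Scope of the Results}
Reads measure running time when an entry can be computed at unit cost, as for linear or coordinate-separable losses. For a dense neural network, one entry already needs a forward pass, so our count is not a latency. The privacy proof uses the Lipschitz bound, because a client that sees few entries cannot enforce that bound by clipping. We do not claim optimality for the number of bits, the number of rounds or the non-convex guarantee. The logarithmic factors are too large for direct practical use.

\section{Conclusions}\label{sec:concl}
We have characterized, up to logarithmic factors, the trade-off among accuracy, privacy and gradient computation in convex FL with an untrusted server. Each client contributes an additive capacity, and selecting clients in proportion to it is nearly optimal. The matching protocol adapts its masks and batches to the magnitude of the gradient entries. Compared with whole gradients, sparsification replaces the model size $d$ by $\min\{d,\alpha^{-2}\}$ in the computational price of privacy, and no protocol can reduce that price further.

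\appendix
\subsection{Thresholding and Telescoping}\label{app:tools}
\emph{Proof of Lemma~\ref{lem:soft}.} The map $S_t$ is nondecreasing and $1$-Lipschitz. Hence $S_t(\mu+e)-S_t(e)=c\mu$ for some $c\in[0,1]$, and $|S_t(\mu+e)-\mu|\le|\mu|+(|e|-t)_+$. Also $|S_t(x)-x|\le t$, so $|S_t(\mu+e)-\mu|\le t+|e|\le2t+(|e|-t)_+$. $\hfill\square$

\emph{Proof of Lemma~\ref{lem:tel}.} Since $\E[b\mathbf 1\{J\ge b\}]=1$, the expectation telescopes to $\E E_B$. By independence, the term $b\mathbf 1\{J\ge b\}(E_b-E_{b/2})$ has $L^2$ norm at most $\sqrt b\,(\sqrt{v/b}+\sqrt{2v/b})\le3\sqrt v$. There are $\log_2B$ such terms, and $E_1-\mu$ has $L^2$ norm at most $\sqrt v$. Apply the triangle inequality. $\hfill\square$

\subsection{Accuracy and Cost of the Sparsifier}\label{app:acc}
Since $1\le B\le\bar k\le k\le d$, the rate in~\eqref{eq:rate} satisfies
\begin{equation}\label{eq:s}
\frac1d\le s\le1,\qquad\frac{sd}k\le\frac1B,\qquad\frac1{sB}=\frac d{\bar k}.
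\end{equation}

\emph{Proof of Lemma~\ref{lem:probe}.} First condition on $i$ and $\bxi$. Let $\bar x$ be the mean of $x_r$ over all $n_i$ records. Let $a$ be the fraction of records for which the supports of $\by^k_{i,r}$ and $\bxi$ meet. Then $|\bar x|\le\lambda a$. Moreover $X_b=\bar x+e_b+\zeta_b/b$, where the sampling error has $\E e_b=0$ and $\E e_b^2\le\lambda^2a/b$.

Let $b<B$. We remove $e_b$ using the Lipschitz property of $S_t$, and apply Lemma~\ref{lem:soft} with $t=\lambda\sigma/b$. Since $\min\{|\bar x|,2t\}^2\le2t|\bar x|$ and $\E(|\zeta_b|-\lambda\sigma)_+^2=2\sigma^2e^{-\lambda}$,
\[
\E(E_b-\bar x)^2\le3\Big(\frac{\lambda^2a}b+\frac{2\lambda^2\sigma a}b+\frac{2\sigma^2e^{-\lambda}}{b^2}\Big)\le\frac{6\sigma^2(a+1/B)}b.
\]
The last step uses $\lambda^2+2\lambda^2\sigma\le\sigma^2$ and $e^{-\lambda}\le1/B$. For $b=B$, the estimate is unbiased and has variance at most $\lambda^2a/B+2\sigma^2/B^2$, so the same bound holds. Rounding adds variance at most $1/(4B^2)$. Lemma~\ref{lem:tel} now gives
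\begin{equation}\label{eq:Y}
\E[Y\mid i,\bxi]=\bar x,\qquad\E[Y^2\mid i,\bxi]\le55\lambda^2\sigma^2(a+1/B).
\end{equation}
By~\eqref{eq:levels}, \eqref{eq:s} and a union bound, $\E[a\mid i,\xi_j\ne0]\le q_{i,j}+1/B$. Therefore
\[
\E[Z_j^2\mid i]\le\frac{55\lambda^2\sigma^2}s\Big(q_{i,j}+\frac2B\Big)\le Ad\Big(q_{i,j}+\frac1{\bar k}\Big).
\]
Averaging over $i$ proves the second-moment bound.

For the mean, fix $i,r,j$ and write $\by=\by^k_{i,r}$. Put $D=\sum_{j'\ne j}\xi_{j'}y_{j'}$, and let $\mathrm{cl}$ denote clipping to $[-\lambda,\lambda]$. Then
\[
\frac{\E[\xi_jx_r]}s=\frac12\E[\mathrm{cl}(D+y_j)-\mathrm{cl}(D-y_j)]=c\,y_j
\]
for some $c$ with $1-\Pr[|D|>\lambda-1]\le c\le1$. The event $|D|>\lambda-1$ requires the mask to retain at least $\lambda$ of the at most $d/k$ nonzero entries. Its probability is at most $(sd/k)^\lambda/\lambda!\le2^{1-\lambda}\le1/K$.

By~\eqref{eq:Y}, $\boldsymbol\mu^k$ is therefore the weighted mean of the vectors $\by_{i,r}^k$ after each entry has been multiplied by a number in $[1-1/K,1]$. This gives $|\mu^k_j|\le q_j$. The levels of one record have disjoint supports, so after summing over $k$ each $\bg_{i,r}$ is changed by a vector of norm at most $1/K$. This gives the remaining claim. $\hfill\square$

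\emph{Proof of Theorem~\ref{thm:est}, part 1.} Fix $k$, $R\in\cP(K)$ and $j$. Each group average has mean $\mu^k_j$ and variance at most $v=A(q_j+1/\bar k)/R\le2A/R$. Let $e$ be the error of the median. If $|e|>u$, then more than half of the groups err by more than $u$. For $u\ge\sqrt v$, Chebyshev's inequality and a union bound give $\Pr[|e|>u]\le(2\sqrt v/u)^\lambda$. Hence, by~\eqref{eq:lambda},
\[
\E(|e|-4\sqrt v)_+^2\le\int_{4\sqrt v}^\infty2u\Big(\frac{2\sqrt v}u\Big)^\lambda du=\frac{32\,v\,2^{-\lambda}}{\lambda-2}\le\frac{4A}{Rd}.
\]
The threshold $t=4\sqrt{A/(\bar kR)}$ satisfies $4\sqrt v\le t+4\sqrt{Aq_j/R}$. Lemma~\ref{lem:soft} thus yields
\[
\E(H_{k,R,j}-\mu^k_j)^2\le3\Big(\min\{q_j,2t\}^2+\frac{16Aq_j}R+\frac{4A}{Rd}\Big).
\]
Multiply by $M_k^2=2k/d$ and sum over $j$, using $\sum_jq_j\le d/k$. The second and third terms in the bracket contribute at most $32A/R$ and $8A/R$. For the first term there are two cases.
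\begin{itemize}
\item If $k\le K$, it contributes at most $2k\cdot4t^2=128A/R$.
\item If $k>K$, it contributes at most $(2k/d)\,2t\sum_jq_j\le4t=16\sqrt{A/(KR)}\le16A/R$, because $R\le K$.
\end{itemize}
So $\E\|M_k(\boldsymbol H_{k,R}-\boldsymbol\mu^k)\|^2\le504A/R$. There are at most $\lambda$ levels, and Lemma~\ref{lem:probe} gives
\[
\E\|\boldsymbol G_R-\bg\|^2\le\big(\lambda\sqrt{504A/R}+1/K\big)^2\le512\lambda^2A/R.
\]
By Lemma~\ref{lem:tel}, $\|\E\widehat\bg-\bg\|^2\le512\lambda^2A/K$ and $\E\|\widehat\bg-\bg\|^2\le4608\lambda^4A$. Since $\|\bg\|\le1$, both claims follow. $\hfill\square$

\emph{Proof of Theorem~\ref{thm:est}, part 2.} The number $\nu$ of probes in a call depends only on $J'$. Each $R\in\cP(K)$ is used with probability $1/R$ and needs at most $\lambda^2Rd$ probes. Hence
\begin{equation}\label{eq:nu}
\E\nu\le\lambda^3d,\qquad\nu\le2\lambda^2Kd.
\end{equation}
A probe goes to client $i$ with probability $p_i$. It samples $\sum_{b\in\cP(B)}b\cdot(1/b)\le\lambda$ records in expectation. Independently, its mask retains $sd=\bar k/B\le\max\{1,2\min\{d,K\}/(n_i\epsilon_i)\}$ coordinates in expectation. Each entry costs at most two reads, which proves the bound on reads.

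By~\eqref{eq:Y}, the uploaded integer $BY$ has $\E|BY|\le d\sqrt A$. A prefix code of length $O(1+\log(1+|BY|))$ thus uses $O(\lambda)$ bits in expectation. $\hfill\square$

\subsection{Privacy Analysis}\label{app:priv}
Fix two inputs that differ in one record of client $i$, and write $n=n_i$ and $\epsilon=\epsilon_i$. We enlarge the transcript by all computed values $X_b$. The actual transcript is a post-processing of the enlarged one. The privacy loss is the logarithm of the likelihood ratio of the two inputs, and it is a sum over probes. All expectations are under the first input. Put $u=2\lambda/\epsilon\ge1$.

Consider one probe at level $k$, and condition on the past. Its loss is zero unless client $i$ is selected and the mask meets the level-$k$ support of one of the two versions of the record. By~\eqref{eq:s}, this event has probability at most $2p_i/B$, where $B$ is the value in~\eqref{eq:rate} for client $i$. Given this event, $J$ is still a depth with range $B$.

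Condition on this event, on $\bxi$ and on $J$. The values $X_b$ are independent, and each batch sum has sensitivity $2\lambda$. By F1, F2 and $e^x\le1+2x$ on $[0,1]$, the two laws of $X_b$ are $(\epsilon_b,0)$-close with $\epsilon_b=2b/(5\lambda n)$. By F3, the conditional expectation of $e^{u\cdot\mathrm{loss}}$ is at most
\[
\exp\Big(\sum_{b\in\cP(J)}u^2\epsilon_b^2\Big)\le\exp\Big(\frac{16}{25}\cdot\frac43\cdot\frac{J^2}{n^2\epsilon^2}\Big)\le1+\frac{2J^2}{n^2\epsilon^2}.
\]
The last step uses $J\le B\le n\epsilon$. Also $\E J^2\le\sum_{b\in\cP(B)}b\le2B$. Hence every probe satisfies
\[
\E[e^{u\cdot\mathrm{loss}}\mid\text{past}]\le1+\frac{2p_i}B\cdot\frac{4B}{n^2\epsilon^2}\le e^\gamma,\qquad\gamma=\frac{8p_i}{n^2\epsilon^2}.
\]

For a whole call, condition first on $J'$. The corresponding expectation is then at most $\E e^{\gamma\nu}$. The hypothesis of part 3 says that $2\gamma\lambda^2dT\le1$. Since $T\ge K$, \eqref{eq:nu} gives $\gamma\nu\le1$, and so $\E e^{\gamma\nu}\le1+2\gamma\lambda^3d$. For the total loss $\mathcal L$ of $T$ calls, we obtain
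\[
\E e^{u\mathcal L}\le e^{2\gamma\lambda^3dT}\le e^\lambda,\qquad\Pr[\mathcal L>\epsilon]\le e^{\lambda-u\epsilon}=e^{-\lambda}\le\delta.
\]
The same argument applies with the inputs exchanged. The two laws are therefore $(\epsilon,\delta)$-close. $\hfill\square$

\subsection{Convergence Analysis}\label{app:conv}
\emph{Parameters and resources.} Let $\lambda$ be the smallest odd integer above $C_0\ln(d/(\alpha\delta))$. Let $K$ be the smallest power of two with $K\ge6000\lambda^2V/\alpha^2$. Then $K\alpha^2=\Theta(\lambda^{12})$, so~\eqref{eq:lambda} holds if the absolute constant $C_0$ is large enough.

Put $\chi=1$ in parts 1 and 2, and $\chi=1+\Delta/\alpha$ in part 3. Each protocol below makes a fixed number $T$ of calls, with $K\le T\le\lambda K\chi$. Note that $\min\{d,K\}\le(K\alpha^2)\kappa$. By Theorem~\ref{thm:est}, the hypothesis $\widehat I_i\ge\Lambda p_id\chi/\alpha^2$ implies privacy and the stated bounds on reads and bits, once $\Lambda$ is a sufficiently large multiple of $\lambda^5(K\alpha^2)^2=\Theta(\lambda^{29})$. In part 2, the hypothesis also gives $n_i\ge p_iK$.

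\emph{A regularized subproblem.} Let $\Phi$ be convex on $\cW$, with subgradients of norm at most $1$. Suppose that these can be estimated with squared bias at most $V'/K$ and second moment at most $V'$, where $V'=4\lambda^2V$. For $\boldsymbol c\in\cW$ and $\mu>0$, let $\bu$ minimize $\Phi(\bw)+\frac\mu2\|\bw-\boldsymbol c\|^2$ over $\cW$. Strong convexity gives $\mu\|\bu-\boldsymbol c\|^2\le\Phi(\boldsymbol c)-\Phi(\bu)$, so $\|\bu-\boldsymbol c\|\le1/\mu$.

Run $K$ steps of projected stochastic gradient descent on this objective over $\cW\cap\{\|\bw-\boldsymbol c\|\le1/\mu\}$, with step sizes $\eta_t=2/(\mu(t+1))$. The step direction has second moment at most $4V'$. A true subgradient at $\bw$ has inner product at least $\mu\|\bw-\bu\|^2$ with $\bw-\bu$. The bias changes this inner product by at most $\frac\mu2\|\bw-\bu\|^2+V'/(2\mu K)$. Hence the mean squared distance $D_t$ of the $t$-th iterate from $\bu$ satisfies
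\[
D_{t+1}\le(1-\eta_t\mu)D_t+\frac{\eta_tV'}{\mu K}+4\eta_t^2V'.
\]
For $1\le t\le K$, this gives $t(t+1)D_{t+1}\le(t-1)tD_t+18V'/\mu^2$. Summing over $t$,
\begin{equation}\label{eq:sub}
D_{K+1}\le\beta^2/\mu^2,\qquad\beta=\sqrt{18V'/K}\le\alpha/9.
\end{equation}

\emph{Part 2.} Give record $(i,r)$ the weight $p_i/n_i\le1/K\le1/(2\lambda)$. Greedily form $\lambda$ disjoint groups of records, each of total weight $\Omega_l\in[1/(2\lambda),1/\lambda]$. Let $\Phi_l$ be the weighted mean loss of group $l$. Its normalized weights are at most $2\lambda/K\le\beta^2$. To estimate $\nabla\Phi_l(\bw)$, make a call whose query is $\nabla f(\bw;z_{i,r})$ on group $l$ and zero elsewhere, and divide the result by $\Omega_l$. By Theorem~\ref{thm:est}, this estimate meets the requirements above.

Fix $\bw_0\in\cW$. For $l=1,\ldots,\lambda$, solve the subproblem with $\Phi=\Phi_l$, $\boldsymbol c=\bw_{l-1}$ and $\mu=\mu_l=2^{l-1}\beta$. Let $\bw_l$ be the last iterate and $\bu_l$ the exact minimizer. Let $\bu_0$ minimize $F$. The output is $\bw_\lambda$.

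We use the stability argument of~\cite{SSSS}. The pair $(\bw_{l-1},\bu_{l-1})$ is independent of group $l$. Replace one record $z$ of that group, of normalized weight $\omega$, by an independent copy, and let $\bu_l'$ be the new minimizer. Adding the two strong convexity inequalities gives $\mu_l\|\bu_l-\bu_l'\|^2\le2\omega\|\bu_l-\bu_l'\|$. Therefore
\[
\E F(\bu_l)=\E f(\bu_l';z)\le\E f(\bu_l;z)+2\beta^2/\mu_l.
\]
Average this over the group with its weights, and compare the regularized objective at $\bu_l$ and $\bu_{l-1}$. This yields
\begin{equation}\label{eq:loc}
\E F(\bu_l)-\E F(\bu_{l-1})\le\frac{\mu_l}2\E\|\bu_{l-1}-\bw_{l-1}\|^2+\frac{2\beta^2}{\mu_l}.
\end{equation}
The first term on the right is at most $2\beta$ for $l=1$. For $l\ge2$, it is at most $2\beta^2/\mu_l$ by~\eqref{eq:sub}. The right-hand sides of~\eqref{eq:loc} thus sum to at most $8\beta$. Finally,
\[
\E F(\bw_\lambda)-\E F(\bu_\lambda)\le\beta/\mu_\lambda=2^{1-\lambda}\le1/K\le\beta.
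\]
The excess risk is at most $9\beta\le\alpha$.

\emph{Part 1.} Run the same procedure with $\Phi_l=\widehat F$ for all $l$, and let $\bu_0$ minimize $\widehat F$. By the definition of $\bu_l$, inequality~\eqref{eq:loc} holds with $\widehat F$ in place of $F$. The rest of the argument is unchanged.

\emph{Part 3.} Let $q=\lceil1/\alpha\rceil$, $\eta=1/q$ and $T'=\lceil4\Delta q/\alpha\rceil$. For $t=0,\ldots,T'-1$, define $\bv_t$ as follows.
\begin{itemize}
\item If $q$ divides $t$, let $\bv_t$ be the average of $K$ calls with query $\nabla f(\bw_t;z)$.
\item Otherwise, let $\bv_t$ be $\bv_{t-1}$ plus $\eta$ times the average of $\lceil K/q\rceil$ calls with query $(\nabla f(\bw_t;z)-\nabla f(\bw_{t-1};z))/\eta$.
\end{itemize}
Set $\bw_{t+1}=\bw_t-\eta\bv_t/\|\bv_t\|$, with no move if $\bv_t=0$. Every query has norm at most $1$. The number of calls is at most $K(4+12\Delta/\alpha)\le\lambda K\chi$.

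The error $\boldsymbol e_t=\bv_t-\nabla\widehat F(\bw_t)$ is a martingale sum plus the sum of the conditional biases since the last multiple of $q$. The biases have total norm at most $(1+q\eta)\sqrt{V/K}=2\sqrt{V/K}$. The martingale sum has second moment at most $V/K+q\eta^2\cdot qV/K=2V/K$. Thus $\E\|\boldsymbol e_t\|\le4\sqrt{V/K}\le\alpha/8$. Smoothness gives
\[
\widehat F(\bw_{t+1})\le\widehat F(\bw_t)-\eta\|\nabla\widehat F(\bw_t)\|+2\eta\|\boldsymbol e_t\|+\eta^2/2.
\]
Sum over $t$ and output a uniformly random one of $\bw_0,\ldots,\bw_{T'-1}$. Its expected gradient norm is at most $\Delta/(\eta T')+\alpha/4+\eta/2\le\alpha$. $\hfill\square$

\subsection{Feasibility Analysis}\label{app:lb}
We begin with an inequality that uses privacy and total variation distance together.
\begin{lemma}\label{lem:tv}
Let $P,Q$ be $(\epsilon,\delta)$-close with $\epsilon\le1$, and let their total variation distance be at most $\pi$. If $|\phi|\le H$, then
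\[
|\E_P\phi-\E_Q\phi|\le2\sqrt{\epsilon\min\{\epsilon,\pi\}\,\E_Q\phi^2}+2\delta H.
\]
\end{lemma}
\begin{proof}
Let $p,q$ be densities of $P,Q$, and let $p'$ be $p$ clipped to $[e^{-\epsilon}q,e^\epsilon q]$. Closeness gives $\int|p-p'|\le2\delta$. Also $|p'-q|\le\min\{|p-q|,2\epsilon q\}$. Hence $\int|p'-q|\le2\min\{\epsilon,\pi\}$ and $\int\phi^2|p'-q|\le2\epsilon\E_Q\phi^2$. Apply the Cauchy--Schwarz inequality to $\int\phi\,(p'-q)$.
\end{proof}

\emph{Step 1: The hard distributions.} Put
\[
h=\min\{d,\lfloor1/(64\alpha^2)\rfloor\},\qquad m=\lfloor d/h\rfloor,\qquad d'=mh,\qquad t=4\alpha\sqrt h.
\]
Then $h\ge\max\{1,\kappa/128\}$, $d'\ge d/2$ and $t\le1/2$. Divide the first $d'$ coordinates into $m$ blocks of length $h$. The other coordinates of every record are zero.

The prior draws $\bth$ uniformly from $[-t,t]^{d'}$. Given $\bth$, a record is the unit vector $\bx/\sqrt m$ generated as follows. Independently in each block, pick a uniform position $j$, set $x_j=\pm1$ with probabilities $(1\pm\theta_j)/2$, and set the other entries of the block to zero. A read reveals one entry of $\bx$. The population loss is $F(\bw)=-\langle\bw,\bth\rangle/\sqrt{hd'}$.

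The score of one record, that is, the gradient of its log-likelihood in $\bth$, has entries $\psi_j(\bx)=x_j/(1+\theta_jx_j)$. It has mean zero and satisfies $|\psi_j|\le2$ and $\|\bpsi\|\le2\sqrt m$. Its covariance is diagonal, with entries $1/(h(1-\theta_j^2))\le2/h$. Define
\[
\boldsymbol\Psi_i=\sum_r\bpsi(\bx_{i,r}),\qquad\bv_i=\E_{\bth}[\boldsymbol\Psi_i\mid\Pi],\qquad\cF_i=\E_{\bth}\|\bv_i\|^2.
\]
Given the public randomness, the probability of a message sequence is a product of factors, each depending on one client's dataset. The datasets therefore remain independent given $\Pi$. For $i\ne i'$, this gives $\E_{\bth}\langle\bv_i,\bv_{i'}\rangle=\E_{\bth}\langle\boldsymbol\Psi_i,\boldsymbol\Psi_{i'}\rangle=0$. Thus $\bv=\sum_i\bv_i$ satisfies $\E_{\bth}\|\bv\|^2=\sum_i\cF_i$. Let $\cF$ be the average of this sum over the prior.

\emph{Step 2: Accuracy requires information.} The function $\E_{\bth}\widehat w_j$ is a polynomial in $\bth$, and its derivative in $\theta_j$ is $\E_{\bth}[\widehat w_jv_j]$. Integration by parts under the uniform prior gives
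\[
\E\langle\bth,\widehat\bw\rangle=\sum_j\E\Big[\frac{t^2-\theta_j^2}2\,\widehat w_jv_j\Big]\le\frac{t^2}2\sqrt\cF,
\]
where we used $\|\widehat\bw\|\le1$. Also $\E\|\bth\|\ge\E\|\bth\|_1/\sqrt{d'}=t\sqrt{d'}/2$. Consequently,
\[
\alpha\ge\frac{\E\|\bth\|-\E\langle\bth,\widehat\bw\rangle}{\sqrt{hd'}}\ge2\alpha\big(1-t\sqrt{\cF/d'}\big),
\]
which implies
\begin{equation}\label{eq:need}
h\cF\ge\frac{d'}{64\alpha^2}.
\end{equation}

In Steps 3 to 5, fix $\bth$ and $i$. Write $n=n_i$, $\epsilon=\epsilon_i$ and $\bx_r=\bx_{i,r}$. Let $W$ and $N$ be the expected numbers of reads and touched records of this client under $\bth$. We shall use the fact that $x\le a\sqrt x+b$ implies $x\le a^2+2b$.

\emph{Step 3: The bound from reads alone.} Let $\Gamma$ be the expected number of distinct nonzero entries that client $i$ reads. Clearly $\Gamma\le nm$. We claim that
\begin{equation}\label{eq:found}
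\Gamma\le2W/h.
\end{equation}
Fix one block of one record, and condition on all other data and on all randomness of the protocol. Consider the run in which this block is entirely zero, which is also a valid input. Suppose that it reads $\tau\le h$ distinct positions of the block. The true run agrees with this run until it reads the nonzero position, which is uniform. It therefore finds that position with probability $\tau/h$. Its expected number of reads in the block is at least $\sum_{a=1}^\tau(1-(a-1)/h)\ge\tau/2$. Summing over blocks and records proves~\eqref{eq:found}.

Now condition on the positions of all nonzero entries and on all randomness of the protocol. The signs are independent, and the protocol reveals them one at a time. Given also the revealed signs, the transcript is determined and the unread signs keep their law. The conditional mean of $\boldsymbol\Psi_i$ is then the sum of the score contributions of the nonzero entries that client $i$ has read. These contributions are martingale differences, each with conditional second moment $1/(1-\theta_j^2)\le4/3$. Jensen's inequality gives $\cF_i\le4\Gamma/3$, and hence
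\begin{equation}\label{eq:b1}
h\cF_i\le\min\{2nd,\ 3W\}.
\end{equation}

\emph{Step 4: The bound from privacy and touched records.} We have $\cF_i=\sum_r\E_{\bth}\langle\bpsi(\bx_r),\bv_i\rangle$. Fix $r$. Let $P_{\bx}$ be the law of $\Pi$ given $\bx_r=\bx$, and let $Q$ be the law of $\Pi$. Since $Q$ is a mixture of the laws $P_{\bx'}$, it is $(\epsilon,\delta)$-close to every $P_{\bx}$.

A run does not depend on record $r$ until that record is touched. The probability $\pi_r$ that it is touched therefore does not depend on $\bx$, and it bounds the total variation distance between $P_{\bx}$ and $Q$. Note that $\sum_r\pi_r=N$.

Apply Lemma~\ref{lem:tv} with $\phi=\langle\bpsi(\bx),\bv_i\rangle$ and $H=4nm$, and then average over $\bx$. Here $\E_Q\phi=0$ and $\E_{\bx}\E_Q\phi^2\le2\cF_i/h$. Summing over $r$ gives
\[
\cF_i\le2\sqrt{2\epsilon\cF_i/h}\,\sum_r\sqrt{\min\{\epsilon,\pi_r\}}+8\delta n^2m.
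\]
The square of the last sum is at most $n\min\{n\epsilon,N\}$. Therefore
\begin{equation}\label{eq:b2}
h\cF_i\le8n\epsilon\min\{n\epsilon,N\}+16\delta n^2d'.
\end{equation}

\emph{Step 5: The bound from privacy and reads.} Fix $j$, and let $\cF_{i,j}=\E_{\bth}v_{i,j}^2$. Let $P_r^\pm$ be the law of $\Pi$ given $x_{r,j}=\pm1$. The probability of $x_{r,j}=\pm1$, multiplied by the corresponding value of $\psi_j$, equals $\pm1/(2h)$. Hence
\begin{equation}\label{eq:flip}
\cF_{i,j}=\sum_r\E_{\bth}[\psi_j(\bx_r)v_{i,j}]=\frac1{2h}\sum_r\big(\E_{P_r^+}v_{i,j}-\E_{P_r^-}v_{i,j}\big).
\end{equation}
The remaining data have the same law under both signs, so $P_r^+$ and $P_r^-$ are $(\epsilon,\delta)$-close. The two runs agree until entry $(r,j)$ is read. Their total variation distance is therefore at most $\pi_{r,j}$, the probability that this entry is read given $x_{r,j}\ne0$. By~\eqref{eq:found},
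\[
\sum_{r,j}\pi_{r,j}=h\Gamma\le2W.
\]

Put $G=\cF_{i,j}+2\delta n^2$. We have $|v_{i,j}|\le2n$, and $P_r^-$ is $(\epsilon,\delta)$-close to $Q$. Thus $\E_{P_r^-}v_{i,j}^2\le e^\epsilon\cF_{i,j}+4\delta n^2\le3G$. Applying Lemma~\ref{lem:tv} to each term of~\eqref{eq:flip} gives
\[
G\le\frac{\sqrt{3\epsilon G}}h\sum_r\sqrt{\pi_{r,j}}+4\delta n^2.
\]
It follows that $\cF_{i,j}\le G\le3n\epsilon h^{-2}\sum_r\pi_{r,j}+8\delta n^2$. Summing over $j$,
\begin{equation}\label{eq:b3}
h\cF_i\le\frac{6n\epsilon W}h+8\delta n^2d'h.
\end{equation}

\emph{Step 6: Combining the bounds.} Average~\eqref{eq:b1}, \eqref{eq:b2} and~\eqref{eq:b3} over the prior, take the smallest bound for each client, and sum over clients. The terms containing $\delta$ add up to at most
\[
16\delta d'h\sum_in_i^2\le\frac{d'h}2\le\frac{d'}{128\alpha^2}.
\]
Together with~\eqref{eq:need} and $d'\ge d/2$, this gives
\[
\sum_i\min\Big\{2n_id,\ 3W_i,\ \frac{6n_i\epsilon_iW_i}h,\ 8n_i^2\epsilon_i^2,\ 8n_i\epsilon_iN_i\Big\}\ge\frac d{256\alpha^2}.
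\]
Finally, $h\ge\kappa/128$, and $\min\{1,1/x\}\le2/(1+x)$ for $x>0$. Each summand is therefore at most $1536\min\{I_i,n_i\epsilon_iN_i\}$. Since $256\cdot1536<2^{19}$, inequality~\eqref{eq:lb} follows. $\hfill\square$

\end{document}
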